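\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{A Fixed Number of Truth Seekers Guides a Large Society\\ under Moderate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many truth seekers does a large society need, and how long must it wait? Consider the noisy Hegselmann--Krause model with $n$ agents and confidence threshold $\epsilon$, in which $m$ agents are attracted to the truth with strength $\alpha$. The known guarantee needs a noise strength $\delta=O(m/n)$, and the time bound in its proof is at least exponential in $n$. We keep $m$ and $\delta$ fixed and let $n$ be large. The noise is uniform, and the truth lies more than $2\delta$ from the boundary of the opinion space. We assume $\delta<\epsilon/2$ for scalar opinions, and $\delta\le c\epsilon^3$ for opinions in a convex body of dimension $d\ge2$. We prove that, from every initial state, all agents gather around the truth in expected time $O(n)$. After time $O(n)$, the largest error of any agent, measured before fresh noise is added, has mean square $d\delta^2/(2(d+2)m\alpha)$, up to a remainder that decays exponentially in $m$. Hence any prescribed precision is achieved by a number of truth seekers that does not depend on $n$. High precision cannot be guaranteed in sublinear time. For scalar opinions and $\delta>\epsilon/2$, no fixed number of truth seekers achieves it at all.
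\end{abstract}

\section{Introduction}

Bounded confidence models describe societies whose members listen only to opinions close to their own. In the Hegselmann--Krause (HK) model \cite{HK02}, each agent repeatedly moves to the average of the opinions within a distance $\epsilon$. The population typically breaks into groups that no longer communicate \cite{BHT09}.

To ask whether such a society can learn a fact, Hegselmann and Krause \cite{HK06} added truth seekers, who are also attracted to the true value. Their concern was the division of cognitive labour: how few people have to do the research if everybody is to end up right? Without noise the truth seekers themselves converge to the truth \cite{KR11,Ch11}, but the other agents may be left behind forever.

Random noise, which models the free flow of information, changes this. Su, Chen and Hong \cite{SCH17} proved that noise of strength $\delta\le\epsilon/2$ removes the fragmentation of the scalar HK model. Su, Jiang, Yu and Chen \cite{SJYC25} showed that the expected time for this is finite in a cube of any dimension. For the truth seeking model, Su and Yu \cite{SY17} proved that $m$ truth seekers of strength $\alpha$ eventually keep all $n$ agents within $(1+n/(m\alpha))\delta$ of the truth, provided that $\delta$ is at most of order $m\alpha\epsilon/n$.

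These results say little about a large society. At a given noise strength, the theorem of \cite{SY17} needs a positive proportion of truth seekers. Moreover, these proofs wait until the noises of all $n$ agents are favourable at once, so their time bounds are at least exponential in $n$. To our knowledge, no polynomial bound was available even without truth seekers.

Related models suggest that much more is true. For a continuous-time HK model, Garnier, Papanicolaou and Yang \cite{GPY17} describe the clusters as Brownian particles that merge when they meet. Simulations of animal groups show that the proportion of informed members needed for guidance falls as the group grows \cite{CKFL05}. In the mean-field voter model, the fluctuations are governed by the number of zealots and not by the population size \cite{MPR07}.

In this paper we prove that a fixed number of truth seekers is enough in the model of \cite{SY17}, if the truth is more than $2\delta$ from the boundary. From every initial state, a large society approaches the truth in time linear in $n$, and we find the leading term of its mean square error, which does not depend on $n$. For scalar opinions this holds for all $\delta<\epsilon/2$, and the value $\epsilon/2$ is sharp. In higher dimensions it holds for $\delta\le c\epsilon^3$.

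The main task is to show that the groups merge in linear time. They may have any sizes and may be joined by chains of a few agents. Also, the neighbour sets depend on the noise, so the averaged noise is biased. On the line we follow the extreme agents, as is done without noise in \cite{BBCN13}. In higher dimensions we start from the HK energy of Roozbehani, Megretski and Frazzoli \cite{RMF08} (see also \cite{Ma16}) and multiply its terms by a concave function of the position. The dissipation of this weighted energy controls the sum of the squared lengths of all links, uniformly in $n$, and this absorbs the bias.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} states and proves the main theorem, Section \ref{sec:sharp} shows in which respects it is sharp, and Section \ref{sec:conc} lists what remains open.

\section{Preliminary and Formulation}\label{sec:model}

\subsection{Truth Seeking Model}

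The opinion space $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $1$. For $d=1$ it is $[0,1]$. The agents form the set $\cV=\{1,\dots,n\}$. A subset $\cS$ of size $m$ consists of the truth seekers, and the members of $\cF=\cV\setminus\cS$ are called \emph{followers}. Let $A\in\Omega$ be the truth, $\epsilon\in(0,1]$ the confidence threshold and $\alpha\in(0,1]$ the attraction strength. Given the opinions $x_i(t)\in\Omega$, put
\[
\cN_i(t)=\{j\in\cV:|x_j(t)-x_i(t)|\le\epsilon\},\qquad
\tilde x_i(t)=\frac1{|\cN_i(t)|}\sum_{j\in\cN_i(t)}x_j(t),
\]
with the Euclidean norm. The \emph{deliberated opinion} of agent $i$ is
\begin{equation}\label{eq:y}
y_i(t)=\begin{cases}\alpha A+(1-\alpha)\tilde x_i(t),&i\in\cS,\\ \tilde x_i(t),&i\in\cF.\end{cases}
\end{equation}

\subsection{Free Information Flow}

Let the noises $\xi_i(t)$ be independent and uniform on the ball of radius $\delta>0$ about the origin. Each coordinate has variance $\sigma^2=\delta^2/(d+2)$. With $\Pi$ the nearest point projection onto $\Omega$, the opinions evolve by
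\begin{equation}\label{eq:x}
x_i(t+1)=\Pi\big(y_i(t)+\xi_i(t+1)\big).
\end{equation}
For $d=1$, the system \eqref{eq:y}--\eqref{eq:x} is exactly the model of \cite{SY17}.

\subsection{Approach Truth in a Large Society}

Denote
\[
d^A_\cV(t)=\max_{i\in\cV}|x_i(t)-A|,\qquad D(t)=\max_{i\in\cV}|y_i(t)-A|.
\]
Then $d^A_\cV(t+1)\le\delta+D(t)$. The term $\delta$ comes from the fresh noise, which nobody can remove, so we measure the error by $D(t)$. Over an infinite horizon, rare runs of aligned noise move a large crowd far away. We therefore use the mean square at each time in place of the almost sure upper limit of \cite{SY17}.

\begin{defn}\label{def}
We say that $m$ truth seekers guide a large society with $\phi$-precision if there is a constant $C$ such that $E\,D(t)^2\le\phi^2$ for all $n\ge C$, all $x(0)\in\Omega^n$ and all $t\ge Cn$.
\end{defn}

\section{Main Results}\label{sec:main}

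Let $r_A$ be the distance from $A$ to the boundary of $\Omega$. We assume:
\begin{itemize}
\item[(A1)] $r_A>2\delta$;
\item[(A2)] either $d=1$ and $\delta<\epsilon/2$, or $d\ge2$ and $\delta\le c_\Omega\epsilon^3$.
\end{itemize}
Here $c_\Omega\in(0,1/100]$ depends only on $\Omega$ and is chosen in the proof. Fix any $\rho$ with
\[
0<10\rho\le\min\{\epsilon-2\delta,\ r_A-2\delta\},
\]
and let $\tau$ be the first time at which $d^A_\cV(t)\le\delta+3\rho$. Since $\delta+3\rho\le\epsilon/2$, all agents are mutual neighbours at that time.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and fix $m\ge0$ and $\alpha\in(0,1]$. There is a constant $C$ such that the following hold for all $n\ge C$ and all $x(0)\in\Omega^n$.
\begin{itemize}
\item[(i)] $E\tau\le Cn$.
\item[(ii)] If $m\alpha\ge\sigma^2$, then for all $t\ge Cn$,
\begin{equation}\label{eq:main}
\Big|E\,D(t)^2-\frac{d\sigma^2}{2m\alpha}\Big|\le C_0\exp\Big(-\frac{\rho^2m\alpha}{8\sigma^2}\Big),
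\end{equation}
where $C_0$ depends only on $d$ and $\rho$.
\end{itemize}
\end{thm}

\begin{rem}
For $d=1$ the leading term is $\delta^2/(6m\alpha)$. It is the value obtained, as $n\to\infty$, when everybody listens to everybody, so bounded confidence costs nothing to leading order. The constant $C$ depends on all the fixed parameters, including $m$. Both $C$ and $C_0$ are large, and \eqref{eq:main} is informative when $m\alpha/\sigma^2$ is large. For $m=0$, part (i) bounds the quasi-synchronization time of \cite{SCH17,SJYC25} by $O(n)$ under our assumptions.
\end{rem}

Two special cases follow directly from \eqref{eq:main}.

\begin{cor}
(a) Under (A1) and (A2), for every sufficiently small $\phi>0$, $\lceil d\sigma^2/(\alpha\phi^2)\rceil$ truth seekers guide a large society with $\phi$-precision.

(b) Fix $\Omega,\epsilon,\alpha$ and an interior point $A$. For every sufficiently small $\delta>0$, one truth seeker guides a large society with $\delta/\sqrt{2\alpha}$-precision.
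\end{cor}

The proof of Theorem \ref{thm:main} rests on six lemmas. Throughout, $n$ is large. Unless stated otherwise, the positive constants $C,c$ and the symbols $O(\cdot),o(\cdot)$ may depend on the fixed parameters, but not on $n$, the time or the state. We write $E_t$ for the expectation given the history up to time $t$. When one step is discussed, we abbreviate
\[
y_i=y_i(t),\quad \xi_i=\xi_i(t+1),\quad x_i=x_i(t+1),\quad \cN_i=\cN_i(t+1),\quad y_i'=y_i(t+1).
\]
A prime on any other quantity also refers to time $t+1$.

Let $p_i=x_i-y_i-\xi_i$ be the correction due to $\Pi$. Then $|x_i-y_i|\le\delta$, $|p_i|\le\delta$, and $p_i\cdot(x_i-v)\le0$ for all $v\in\Omega$. If $\Omega$ contains the ball of radius $r$ about the origin, it follows that
\begin{equation}\label{eq:wall}
p_i\cdot x_i\le-r|p_i|.
\end{equation}
For $d=1$ we also use the standard fact that averaging preserves order \cite{BHT09}: $x_i(t)\le x_j(t)$ implies $\tilde x_i(t)\le\tilde x_j(t)$.

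The first lemma says that fluctuations of variance $1/k$ overcome any drift of order $1/k$ in time $O(k)$.

\begin{lem}\label{lem:exit}
(a) Let $T$ be a stopping time, and let $X_t$ be adapted with $X_t\in[0,1]$ for $t\le T$. Suppose that, for some $\lambda,k>0$,
\begin{equation}\label{eq:exp}
E_t\,e^{-\lambda(X_{t+1}-X_t)}\ge1+1/k
\end{equation}
on $\{t<T\}$. Then $ET\le e^\lambda k$, and $P\{X_T\le X_0+h\}\ge e^{-\lambda}(1-e^{-\lambda h})$ for $h>0$.

(b) For every $K\ge1$ there are $\lambda$ and $k_*$ such that \eqref{eq:exp} holds whenever $k\ge k_*$ and
\[
X_{t+1}-X_t\le\sum_ja_j\cdot\xi_j+R,\qquad \frac1{Kk}\le\sum_j|a_j|^2\le\frac Kk,\qquad E_tR^2\le\frac{K^2}{k^2},
\]
where the vectors $a_j$ are determined at time $t$.
\end{lem}

\begin{proof}
(a) The process $e^{-\lambda X_{t\wedge T}}$ is at most $1$, and its expected increments before $T$ are at least $e^{-\lambda}/k$. This bounds $ET$. The second claim follows from
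\[
e^{-\lambda X_0}\le Ee^{-\lambda X_T}\le e^{-\lambda(X_0+h)}+P\{X_T\le X_0+h\}.
\]

(b) The sum $M=\sum_ja_j\cdot\xi_j$ is conditionally symmetric with variance $\sigma^2\sum_j|a_j|^2$. By the Cauchy--Schwarz inequality and Hoeffding's lemma,
\[
E_te^{-\lambda(M+R)}\ge E_te^{-\lambda M}-\lambda E_t\big[|R|e^{-\lambda M}\big]
\ge1+\frac{\lambda^2\sigma^2}{2Kk}-\frac{\lambda K}ke^{\lambda^2\delta^2K/k}.
\]
Choose $\lambda$ with $\lambda^2\sigma^2/(2K)\ge1+2\lambda K$, and then $k_*$ so that the last exponential is at most $2$.
\end{proof}

A \emph{$K$-crowd} is a set of at least $n-K$ followers who are mutual neighbours. A crowd never breaks up, and it moves slowly away from the boundary region.

\begin{lem}\label{lem:crowd}
Assume (A1) and (A2), put the origin at $A$, and fix $K$. A $K$-crowd $U$ remains a $K$-crowd forever. Let $z,\bar\xi,\bar p,\Gamma$ be the means over $U$ of $y_i,\xi_i,p_i,|p_i|$. Then $y_i=z+O(1/n)$ for $i\in U$, and
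\begin{equation}\label{eq:z}
z'=\hat z+\bar p,\qquad \hat z=z+\bar\xi+b,\qquad b=O(1/n),\qquad |z'|^2\le|\hat z|^2-\rho\Gamma.
\end{equation}
Both $z'$ and $\hat z$ are within $\delta+O(1/n)$ of $z$, and $\Gamma=0$ if $|z|\le\delta+9\rho$.
\end{lem}

\begin{proof}
A member of $U$ averages over all of $U$ and at most $K$ other agents. So its deliberated opinion is within $O(1/n)$ of the mean opinion of $U$. The next opinions of $U$ then have diameter at most $2\delta+O(1/n)\le\epsilon$, and $U$ is again a crowd. Their mean is $z+\bar\xi+\bar p$, and $z'$ differs from it by $b=O(1/n)$. By \eqref{eq:wall},
\[
p_i\cdot z'\le|p_i|\,(|z'-x_i|-r_A)\le|p_i|\,(2\delta+O(1/n)-r_A)\le-\rho|p_i|.
\]
Hence $|z'|^2-|\hat z|^2\le2\bar p\cdot z'\le-\rho\Gamma$. The last claims follow from $|x_i-y_i|\le\delta$, $|\xi_i|\le\delta$ and $r_A\ge2\delta+10\rho$.
\end{proof}

We next show that a crowd forms in linear time. This part of the proof does not use the rule followed by the truth seekers.

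\begin{lem}\label{lem:line}
Let $d=1$ and $\delta<\epsilon/2$. There are constants $K,C,q>0$ such that, from any initial state, a $K$-crowd appears within $Cn$ steps with probability at least $q$.
\end{lem}

\begin{proof}
Let $U\subset\cF$ contain all but at most $K$ agents. Put $\ell=\min_Uy_i$, $\ell^*=\max_Uy_i$ and $w=\ell^*-\ell$. For $0\le\theta\le\epsilon-2\delta$, the set $J_\theta=\{j\in U:x_j\le\ell+\delta+\theta\}$ is nonempty, and
\begin{equation}\label{eq:end}
\ell'-\ell\ge\frac1{|J_\theta|}\sum_{j\in J_\theta}(x_j-\ell)-\frac K{|J_\theta|}.
\end{equation}
Indeed, $\ell'$ is the local average of the leftmost member of $U$ at time $t+1$, whose opinion is at least $\ell-\delta$. Its neighbours in $U$ consist of $J_\theta$ and possibly some agents further to the right. The agents outside $U$ change its average by at most $K/|J_\theta|$. The mirror image of \eqref{eq:end} holds for $\ell^*$, with sets $J_\theta^*$.

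\emph{Step 1: two well populated ends.} We claim that there are $\lambda$ and $k_*$, depending on $K$, such that $X=w$ satisfies \eqref{eq:exp} with $k=n$ whenever
\begin{equation}\label{eq:ends}
\begin{gathered}
w>2\delta,\ \text{ and each of }[\ell,\ell+\delta],\ [\ell^*-\delta,\ell^*]\\
\text{contains $y_j$ for at least $k_*$ members $j$ of $U$.}
\end{gathered}
\end{equation}
In this case $J_0$ and $J_0^*$ are disjoint, and the noises remain independent given these two sets. For $j\in J_0$ we have $x_j\ge y_j+\xi_j$, and $y_j+\xi_j-\ell$ is conditionally uniform on $[y_j-\ell-\delta,\delta]$. It therefore stochastically dominates the uniform law on $[-\delta,\delta]$. By \eqref{eq:end} and its mirror image,
\[
E_t\big[e^{\lambda(w-w')}\mid J_0,J_0^*\big]\ge f(|J_0|)f(|J_0^*|),\qquad
f(j)=\Big(1+\frac{\lambda^2\delta^2}{6j}\Big)e^{-\lambda K/j}.
\]
Take $\lambda$ with $\lambda^2\delta^2/6\ge\lambda K+3$. Then $f(j)\ge1+2/j$ for all $j$ from some $j_0$ on. So for all $j,j^*\ge1$,
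\[
f(j)f(j^*)\ge1+\Big(\frac2j-5I_{\{j<j_0\}}\Big)+\Big(\frac2{j^*}-5I_{\{j^*<j_0\}}\Big).
\]
Now $|J_0|$ is a sum of independent indicators with mean $\nu\in[k_*/2,n]$. If $k_*$ is large, Jensen's and Chernoff's inequalities show that the first bracket has expectation at least $2/\nu-5e^{-\nu/8}\ge1/n$. The same holds for the second bracket, and the claim follows.

\emph{Step 2: discarding sparse ends.} Begin with $U=\cF$ and $K=m$, and run the system until \eqref{eq:ends} fails. Apply Lemma \ref{lem:exit}(a) and Markov's inequality. With probability at least some $q(K)>0$, this round lasts at most $C(K)n$ steps and increases $w$ by at most $\delta/2$.

If now $w\le2\delta$, stop. Otherwise one of the two intervals in \eqref{eq:ends} holds fewer than $k_*$ members. Remove them from $U$, which lowers $w$ by more than $\delta$. Then replace $K$ by $K+k_*$ and start a new round. At most $2/\delta+1$ successful rounds are needed. So, with probability bounded below, within $O(n)$ steps we have $w\le2\delta$ for a set $U$ that misses only $O(1)$ agents.

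\emph{Step 3: contraction.} Let $w\le2\delta$ and $\theta=\epsilon-2\delta$. If $w\le\theta$, or $\ell+\delta+\theta\ge1$, or $\ell^*-\delta-\theta\le0$, then the next opinions of $U$ lie in an interval of length $\epsilon$, and $U$ is a crowd.

Otherwise each $j\in U$ belongs to $J_\theta$ with probability at least $\pi_0=\theta/(2\delta)$. Given that it does, $x_j-\ell$ has mean at least $(y_j-\ell)/2$. Let $\bar y$ be the mean of $y_j$ over $U$. By \eqref{eq:end} and Chebyshev's inequality, with probability $1-o(1)$ the left end moves right by at least $\frac{\pi_0}2(\bar y-\ell)-o(1)$. Likewise the right end moves left by at least $\frac{\pi_0}2(\ell^*-\bar y)-o(1)$. Hence $w'\le w-\pi_0\theta/4$, and a bounded number of such steps produces a crowd.
\end{proof}

For $d\ge2$ there is no order to use. In the next two lemmas the origin is the centre of a fixed ball of radius $r_\Omega$ contained in $\Omega$, so all opinions have norm at most $1$. For a constant $\beta\in(0,1/2]$, put
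\[
\epsilon_0=\epsilon-2\delta,\qquad \gamma=\beta\epsilon_0^2,\qquad g_i=1-\beta|y_i|^2.
\]
The \emph{weighted energy} of $U\subset\cF$ is
\[
H_U(y)=-\sum_{i,j\in U}g_i\,\big(\epsilon_0^2-|y_i-y_j|^2\big)_+\ \in[-|U|^2,0].
\]
For $i\in U$ we also define
\[
\nu_i=|\{j\in U:|y_i-y_j|\le\epsilon_0\}|,\qquad u_i=y_i'-y_i,
\]
\[
W_i=4g_iu_i+2\gamma y_i',\qquad G_i=\sum_{j\in(\cN_i\cap\cF)\setminus U}(x_j-y_i').
\]
Thus $G_i$ is the pull exerted on $i$ by the followers outside $U$.

\begin{lem}\label{lem:energy}
There are $\beta$ and $c_\Omega$, depending only on $\Omega$, with the following property. Let $\delta\le c_\Omega\epsilon^3$, and let $U\subset\cF$ be determined at time $t$, with $|U|\le k$. Then
\begin{equation}\label{eq:energy}
H_U(y')-H_U(y)\le2\gamma\sum_{j\in U}\nu_j\,y_j\cdot\xi_j+R+\sum_{i\in U}G_i\cdot W_i,
\end{equation}
where $E_tR^2\le C(1+m)^2k^2$.
\end{lem}

\begin{proof}
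In this proof the constants depend only on $\Omega$. An unmarked sum runs over the ordered pairs $(i,j)\in U^2$ that are neighbours at time $t+1$, including $i=j$. Write $y_{ij}=y_i-y_j$. Every pair with $|y_{ij}|\le\epsilon_0$ occurs in the sum, and we call such pairs \emph{short}. Every pair in the sum has $|y_{ij}|\le\epsilon_0+4\delta\le2\epsilon$. Also $|u_i|\le2\epsilon$. Put
\[
Q=\sum|y_i'-y_j|^2,\quad Q_1=\sum|u_i|^2,\quad Q_2=\sum|y_{ij}|^2,\quad Q_3=\sum|u_i+u_j|^2.
\]

\emph{Step 1: comparison of these sums.} We show that
\begin{equation}\label{eq:compare}
Q_1\le CQ_3,\qquad Q_1+Q_2\le CQ.
\end{equation}
Partition $\mathbb R^d$ into cubes of diameter $\epsilon_0$. Let $n_i$ be the number of $j\in U$ with $y_j$ in the same cube as $y_i$. The members $T$ of one cube form short pairs, and
\[
\sum_{i,j\in T}|u_i+u_j|^2\ge2|T|\sum_{i\in T}|u_i|^2.
\]
Hence $\sum_{i\in U}n_i|u_i|^2\le Q_3$.

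The partners of a given $i$ lie in at most $C$ cubes, so at most $Cn_i$ of them have $n_j\le n_i$. The pairs with $n_j\le n_i$ therefore contribute at most $CQ_3$ to $Q_1$. For the other pairs, use $|u_i|^2\le2|u_i+u_j|^2+2|u_j|^2$ and apply the same count to $j$. This gives $Q_1\le CQ_3$. The rest of \eqref{eq:compare} follows from $u_i+u_j=(y_i'-y_j)+(y_j'-y_i)$ and $y_{ij}=(y_i'-y_j)-u_i$.

\emph{Step 2: dissipation.} By the definition of $H_U$,
\begin{equation}\label{eq:three}
\begin{split}
H_U(y')-H_U(y)\le{}&\sum g_i\big(|y_{ij}'|^2-|y_{ij}|^2\big)+\sum\big(\epsilon_0^2-|y_{ij}'|^2\big)(g_i-g_i')\\
&+\sum\big(|y_{ij}|^2-\epsilon_0^2\big)_+.
\end{split}
\end{equation}
Let $F_i=\sum_{j\in\cN_i\cap U}(y_i'-y_j)$. For the first sum use the identity
\[
|y_{ij}'|^2-|y_{ij}|^2=2u_i\cdot(y_i'-y_j)+2u_j\cdot(y_j'-y_i)-|u_i+u_j|^2,
\]
and exchange $i$ and $j$ in the middle term. Since $g_i\ge1/2$ and $|g_i-g_j|\le4\beta\epsilon$, the first sum is at most
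\[
4\sum_{i\in U}g_iu_i\cdot F_i-\tfrac12Q_3+C\beta\epsilon\sqrt{Q_1Q}.
\]
For the second sum, the symmetry of the set of pairs gives
\[
\epsilon_0^2\sum(g_i-g_i')=\gamma\sum\big(|y_i'|^2-|y_j|^2\big)=2\gamma\sum_{i\in U}y_i'\cdot F_i-\gamma Q.
\]
Its remaining part is at most $C\beta\epsilon\sqrt{Q_1Q}$, because $|g_i-g_i'|\le2\beta|u_i|$, $|y_{ij}'|\le6\epsilon$, and $\sum|y_{ij}'|^2\le CQ$ by \eqref{eq:compare}. The third sum in \eqref{eq:three} is at most $C(\delta/\epsilon)Q_2$.

So far the constants do not depend on $\beta$. By \eqref{eq:compare}, the two square root terms add up to at most $\frac14Q_3+C\beta^2\epsilon^2Q$. Fix $\beta$ so that $C\beta^2\epsilon^2\le\gamma/4$. Then take $c_\Omega$ so small that the third sum is at most $\gamma Q/4$. Using \eqref{eq:compare} again, we find $c_1>0$ with
\begin{equation}\label{eq:diss}
H_U(y')-H_U(y)\le\sum_{i\in U}F_i\cdot W_i-2c_1(Q_1+\gamma Q_2).
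\end{equation}

\emph{Step 3: the noise.} The vectors $x_j-y_i'$, $j\in\cN_i$, add up to zero. Therefore
\[
F_i=\sum_{j\in\cN_i\cap U}(\xi_j+p_j)+G_i+\sum_{s\in\cN_i\cap\cS}(x_s-y_i').
\]
Note that $|W_i-2\gamma y_i|\le5|u_i|$ and $|W_i|\le C\epsilon$. The truth seekers thus contribute at most $Cmk$ to \eqref{eq:diss}. By \eqref{eq:wall}, if $\delta\le r_\Omega/2$,
\[
p_j\cdot W_i\le|p_j|\big(5|u_i|+2\gamma|y_{ij}|-\gamma r_\Omega\big)\le\frac{\delta\,(5|u_i|+2\gamma|y_{ij}|)^2}{4\gamma r_\Omega}.
\]
So the corrections $p_j$ contribute at most $C(\delta/\epsilon^2)(Q_1+\gamma Q_2)$. At most $Q_2/\epsilon_0^2$ pairs are not short, and their terms $\xi_j\cdot W_i$ contribute at most $C(\delta/\epsilon)Q_2$. For small $c_\Omega$, these two contributions add up to at most $c_1(Q_1+\gamma Q_2)$.

There remain the terms $\xi_j\cdot W_i$ of the short pairs. The set of short pairs is determined at time $t$. Put
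\[
Q_0=\sum_{\rm short}|y_{ij}|^2,\qquad Z=\sum_{\rm short}\xi_j\cdot y_{ij},\qquad \Xi_i=\sum_{j:\,(i,j)\ \rm short}\xi_j.
\]
Since $Q_0\le Q_2$ and $\sum_{i\in U}\nu_i|u_i|^2\le Q_1$, we have
\begin{align*}
\sum_{\rm short}\xi_j\cdot W_i-2\gamma\sum_{j\in U}\nu_jy_j\cdot\xi_j
&\le2\gamma Z+5\sum_{i\in U}|u_i||\Xi_i|\\
&\le c_1(Q_1+\gamma Q_2)+C\frac{Z^2}{Q_0}+C\sum_{i\in U}\frac{|\Xi_i|^2}{\nu_i},
\end{align*}
with $0/0=0$. This proves \eqref{eq:energy}, where $R$ is $Cmk$ plus the last two terms.

Finally, $Z$ and $\Xi_i$ are sums of independent centred variables. The squared norms of the coefficients of the $\xi_j$ in $Z$ add up to at most $kQ_0$. Hence $E_tZ^4\le C(kQ_0)^2$ and $E_t|\Xi_i|^4\le C\nu_i^2$, and Minkowski's inequality bounds $E_tR^2$.
\end{proof}

\begin{lem}\label{lem:space}
The conclusion of Lemma \ref{lem:line} also holds for $d\ge2$ and $\delta\le c_\Omega\epsilon^3$.
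\end{lem}

\begin{proof}
Let $r=\min\{\beta\epsilon^3/100,\ r_\Omega/2\}$, and decrease $c_\Omega$ so that $\delta\le r$. Suppose that $|U|\le k$ and that at least $\mu k$ members of $U$ have $|y_j|>r/4$. Then some cube of diameter $\epsilon_0$ contains at least $c\mu k$ of these points, so
\begin{equation}\label{eq:var}
c\mu^3k^3\le\sum_{j\in U}\nu_j^2|y_j|^2\le k^3.
\end{equation}

\emph{Step 1: a majority gathers.} Let $\mu>0$ be a small constant, chosen in Step 3. For $U=\cF$ all $G_i$ vanish. By \eqref{eq:energy} and \eqref{eq:var}, Lemma \ref{lem:exit} applies to $X=1+H_\cF/n^2$ with $k=n$, as long as more than $\mu n$ followers have $|y_j|>r/4$. This condition therefore fails within expected time $C(\mu)n$. We restart the clock at that moment. The constants below do not depend on $\mu$.

\emph{Step 2: the majority absorbs the rest.} Define
\[
U(-1)=\{i\in\cF:|y_i(0)|>r/4\},\qquad U(t)=\{i\in U(t-1):|y_i(t)|>\epsilon-3r\}.
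\]
Let $k_t=|U(t)|\le\mu n$, and call $B(t)=\cF\setminus U(t-1)$ the majority. Let $\zeta$ be the first time at which some $i\in B(t)$ has $|y_i(t)|>r$. Let $e_t$ be the number of pairs in $U(t+1)\times B(t)$ that are neighbours at time $t+1$.

Suppose that $t<\zeta$ and $1\le k_{t-1}\le k$, and apply Lemma \ref{lem:energy} to $U(t)$. A pair $(i,j)$ counted by $e_t$ satisfies $|x_j|\le2r$, $|y_i'|>\epsilon-3r$ and $|x_j-y_i|\le\epsilon+r$. Hence
\[
2(x_j-y_i')\cdot u_i\le|x_j-y_i|^2-|x_j-y_i'|^2\le12\epsilon r,\qquad (x_j-y_i')\cdot y_i'\le-\epsilon^2/2.
\]
It follows that $(x_j-y_i')\cdot W_i\le24\epsilon r-\gamma\epsilon^2\le-\gamma\epsilon^2/2$.

For $i\in U(t+1)$, the other terms of $G_i$ come from the $k_{t-1}-k_t$ members of $U(t-1)\setminus U(t)$. For $i\in U(t)\setminus U(t+1)$ we have $|G_i|\le k+m$, because the vectors $x_j-y_i'$, $j\in\cN_i$, add up to zero. Removing one member from $U(t)$ changes the energy by at most $2k$. These three effects total at most $C_1k(k_{t-1}-k_{t+1})$ for a constant $C_1$. So
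\[
Y_t=H_{U(t)}(y(t))+C_1k(k_{t-1}+k_t)\in[-k^2,\,2C_1k^2]
\]
satisfies
\begin{equation}\label{eq:Y}
Y_{t+1}-Y_t\le2\gamma\sum_{j\in U(t)}\nu_jy_j\cdot\xi_j+R-c\,e_t.
\end{equation}

Let \emph{phase $k$} be the interval of times $t<\zeta$ with $k/2<k_t\le k_{t-1}\le k$. During this phase \eqref{eq:var} holds with $1/2$ in place of $\mu$. Apply Lemma \ref{lem:exit} to $Y_t$ rescaled to $[0,1]$. It gives a constant $k_*$ such that, for $k\ge k_*$, the phase has expected length at most $Ck$. Summing \eqref{eq:Y} over the phase and taking expectations then shows that the expected sum of $e_t$ over the phase is at most $Ck^2$.

Let $T$ be the minimum of $\zeta$ and the first time with $k_t\le k_*$. Consider the values $k=2^{-l}\mu n\ge k_*$, $l=0,1,\dots$. Their phases contain all times $t<T$, except for at most one time for each $k$, at which $k_t\le k/2<k_{t-1}\le k$. At that time $e_t\le kn$. Summing over $k$, we obtain
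\begin{equation}\label{eq:T}
ET\le C\mu n,\qquad E\sum_{t<T}e_t\le C\mu n^2.
\end{equation}

\emph{Step 3: the majority stays in place.} Let $v(t)$ be the mean of $y_i(t)$ over $B(t)$, and let $\bar\xi$ be the mean of $\xi_i(t+1)$ over $B(t)$. We may assume $m\le\mu n$ and $|B(t)|\ge n/2$. For $t<\zeta$, the projection does not act on $B(t)$. Moreover, every $i\in B(t+1)$ has $|y_i(t)|\le\epsilon-3r$, so it is a neighbour of all of $B(t)$ at time $t+1$. Thus
\begin{equation}\label{eq:tight}
|y_i'-v(t)-\bar\xi|\le\frac2n\,|\cN_i\setminus B(t)|\le4\mu,\qquad i\in B(t+1).
\end{equation}
A pair $(i,j)$ with $i\in B(t+1)$ and $j\in\cN_i\setminus B(t)$ is counted by $e_t$, unless $j\in\cS$ or one of $i,j$ lies in $U(t-1)\setminus U(t+1)$. Averaging \eqref{eq:tight} over $i$ therefore gives
\[
|v(t+1)-v(t)-\bar\xi|\le\frac4{n^2}\big(e_t+mn+2n(k_{t-1}-k_{t+1})\big).
\]
The terms $\bar\xi$ are martingale differences of variance $O(1/n)$. By \eqref{eq:T}, $E|v(T)-v(0)|\le C\sqrt\mu$.

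We have $|v(0)|\le r/4$, while $T=\zeta$ implies $|v(T)|\ge r-8\mu$ by \eqref{eq:tight}. Fix $\mu\le\epsilon_0/8$ so small that $P\{T=\zeta\}\le1/2$. If $T<\zeta$, then \eqref{eq:tight} shows that $B(T+1)$ is an $(m+k_*)$-crowd at time $T+2$. Markov's inequality for the total time finishes the proof.
\end{proof}

Truth seekers may leave the crowd when it is far from the truth. The last lemma shows that they all pull on it when it is near the truth, and that on average they do not push it away elsewhere.

\begin{lem}\label{lem:seek}
Assume (A1) and (A2), put the origin at $A$, and let all agents be mutual neighbours at time $0$. Use the notation of Lemma \ref{lem:crowd} for $U=\cF$. For each $t\ge\log n$, with probability $1-o(1)$ the state at time $t$ satisfies:
\begin{itemize}
\item[(a)] if $|z|\le\rho$, then $D(t)=|z|+o(1)$ and $nE_tb=-m\alpha z+o(1)$;
\item[(b)] if $|z|>\rho$, then $nE_t[z\cdot b]\le mE_t\Gamma+o(1)$.
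\end{itemize}
\end{lem}

\begin{proof}
Let $\omega_s$ be the fraction of the followers who are neighbours of $s\in\cS$ at time $t+1$. Then
\[
nb=\sum_{s\in\cS}\omega_s(x_s-z-\bar\xi-\bar p)+O(1/n).
\]
It is therefore enough to show, for all $s\in\cS$, that
\begin{align}
y_s=(1-\alpha)z+O(1/n)&\qquad\text{if }|z|\le\rho,\label{eq:a}\\
E_t[\omega_s\,z\cdot(x_s-z)]\le0&\qquad\text{if }|z|>\rho.\label{eq:b}
\end{align}
Indeed, \eqref{eq:b} gives (b). Under \eqref{eq:a} the projection does not act in the next step and all $\omega_s$ equal $1$, which gives (a).

Both statements hold if all agents are mutual neighbours at times $t$ and $t+1$. In that case $y_s=(1-\alpha)z$ and $\omega_s=1$. If $p_s\ne0$, then \eqref{eq:wall} gives $p_s\cdot y_s\le(\delta-r_A)|p_s|<0$, and so $p_s\cdot z<0$. Thus the left side of \eqref{eq:b} is at most $-\alpha|z|^2$.

\emph{Case 1: $d\ge2$ and $\alpha\le\epsilon/2$.} When all agents are neighbours, their next opinions have diameter at most $\alpha+2\delta\le\epsilon$. So they remain neighbours forever.

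\emph{Case 2: $d\ge2$ and $\alpha>\epsilon/2$.} Let $\Lambda=\max\{|z|,\epsilon/4\}$, which changes by at most $2\delta$ in one step. We claim that $|y_s|\le\Lambda-2\delta$ for all $s$ at all times. At time $0$ this holds because $\alpha\Lambda\ge\epsilon^2/8\ge6\delta$. If it holds at time $t$, then $|x_j|\le\Lambda+2\delta$ for all $j\in\cV$, and
\[
|y_s'|\le(1-\alpha)(\Lambda+2\delta)\le\Lambda-4\delta\le\Lambda'-2\delta.
\]
This proves the claim. If $|z(t)|\ge\epsilon/4$, then $|x_s|\le|z|$, which implies \eqref{eq:b}. Otherwise all opinions at times $t$ and $t+1$ have norm at most $\epsilon/4+4\delta\le\epsilon/2$, so all agents are neighbours at both times.

\emph{Case 3: $d=1$.} Let $\cR(t)$ be the event that, at time $t$, the rightmost agent is a neighbour of every follower. It holds in particular if the rightmost agent is a follower. By order preservation, $\cR(t)$ implies
\begin{equation}\label{eq:right}
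y_s\le(1-\alpha)z+O(1/n),\qquad s\in\cS.
\end{equation}
If also $z(t)\ge-2\rho$, then $x_s-x_i\le2\delta+3\rho\le\epsilon$ for $s\in\cS$ and $i\in\cF$. So $\cR$ persists as long as $z\ge-2\rho$.

When $\cR$ fails, the rightmost opinion $v$ belongs to a truth seeker. If the next noises of all truth seekers are nonpositive, their next opinions are at most $(1-\alpha)v_+$. Choose $L\ge1$ with $(1-\alpha)^L\le\delta$. While $z\ge-2\rho$, the next opinions of the followers are at least $-\delta-3\rho$. Hence a run of $L$ such steps restores $\cR$.

With probability $1-o(1)$, the $\lfloor\log n\rfloor$ steps before $t$ contain such a run, and the sum of $|\bar\xi+b|$ over these steps is less than $\rho$. By Lemma \ref{lem:crowd}, a step with $\Gamma>0$ begins and ends on the same side of $[-2\rho,2\rho]$, outside that interval. So $z$ cannot have passed from below $-2\rho$ to $[-\rho,\infty)$ during these steps. Consequently, with probability $1-o(1)$, $z(t)\ge-\rho$ implies \eqref{eq:right}. Together with the mirror statement this proves \eqref{eq:a}.

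If $z>\rho$, then \eqref{eq:right} gives $y_s\le z$. Put $V=y_s+\xi_s-z\le\delta$. If $V\ge-\delta$, then $z-\delta\le x_s\le z+V$ and $\omega_s=1$. Otherwise $x_s<z$. Therefore
\[
E_t[\omega_s(x_s-z)]\le E_t\big[VI_{\{V\ge-\delta\}}\big]\le0,
\]
since $V$ is uniform on an interval of length $2\delta$ whose right end is at most $\delta$. The case $z<-\rho$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put the origin at $A$.

(i) By Lemmas \ref{lem:line} and \ref{lem:space}, a $K$-crowd appears within $Cn$ steps with probability at least $q$. From then on, \eqref{eq:z} gives
\[
|z'|^2-|z|^2\le2z\cdot\bar\xi+\big(2z\cdot b+|\bar\xi+b|^2\big).
\]
Lemma \ref{lem:exit} applies to $X=|z|^2$ with $k=n$ while $|z|>\rho$. So $|z|\le\rho$ after a further expected time $O(n)$.

We collect the agents outside the crowd by the steering argument of \cite{SY17}, which is now needed for at most $K$ agents. For $L=\lceil4/\delta\rceil$ steps, require the noise of each such agent $j$ to lie within $\delta/4$ of $-\frac\delta2y_j/|y_j|$, with any fixed direction if $y_j=0$. Then $|x_j|\le\max\{|y_j|-\delta/4,\ \delta\}$. With probability at least $4^{-dKL}-o(1)$, all these requirements are met and $|z|\le2\rho$ throughout. In each of these steps,
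\[
d^A_\cV(t+1)\le\max\{d^A_\cV(t)-\delta/4,\ \delta+3\rho\},
\]
so $\tau$ has occurred by the last of them. Thus $P\{\tau\le Cn\}\ge c$ from every initial state, and the Markov property gives (i).

(ii) Let $\kappa=m\alpha/\sigma^2\ge1$ and $\eta=e^{-\kappa\rho^2/8}$. Below, $C_0$ denotes constants that depend only on $d$ and $\rho$. Assume first that all agents are mutual neighbours at time $0$, and write $s_t=|z(t)|^2$ for the crowd $\cF$. For a fixed $f\in C^2[0,\infty)$, Taylor's formula and \eqref{eq:z} give
\[
E_tf(|\hat z|^2)=f(s_t)+\frac{\sigma^2}n\big(2s_tf''(s_t)+df'(s_t)\big)+2f'(s_t)E_t[z\cdot b]+o(1/n),
\]
where primes on $f$ are derivatives. Define
\[
\cG f(s)=2sf''(s)+\big(d-2\kappa sI_{\{s\le\rho^2\}}\big)f'(s).
\]
If $f'>0$ everywhere, then $f(s_{t+1})\le f(|\hat z|^2)-c\Gamma$ by \eqref{eq:z}. This absorbs the term of order $E_t\Gamma/n$ that comes from Lemma \ref{lem:seek}(b). The exceptional event of that lemma contributes $o(1/n)$, since $b=O(1/n)$. So for $t\ge\log n$,
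\begin{equation}\label{eq:gen}
Ef(s_{t+1})-Ef(s_t)\le\frac{\sigma^2}n\big(E\,\cG f(s_t)+o(1)\big).
\end{equation}
If instead $f$ is constant on $[\rho^2,\infty)$, then $f(s_{t+1})=f(|\hat z|^2)$ by Lemma \ref{lem:crowd}, and \eqref{eq:gen} holds with equality.

\emph{The tail.} Let $h$ be continuous and nonincreasing, equal to $\kappa/2$ on $[0,\rho^2/2]$ and to $-d/\rho^2$ on $[\rho^2,\infty)$. Take $f(0)=0$ and $f'(s)=\exp\int_0^sh$. Then $\cG f\le(d-\kappa s)f'$ for $s\le\rho^2$, and $\cG f\le-df'$ for $s>\rho^2$. Also $f'(s)\le e^d$ if $\kappa s\le2d$, and $f\le e^{d/\rho^2}f'$ on $[0,1]$. Hence
\[
\cG f\le2de^d-de^{-d/\rho^2}f\qquad\text{on }[0,1].
\]
Iterating \eqref{eq:gen} gives $Ef(s_t)\le C_0$ for $t\ge Cn$. Since $f(\rho^2/2)\ge\rho^2/(4\eta)$, we obtain
\begin{equation}\label{eq:tail}
P\{s_t>\rho^2/2\}\le C_0\eta,\qquad t\ge Cn.
\end{equation}

\emph{The second moment.} Take $\chi\in C^2$, depending only on $\rho$, with $\chi(s)=s$ on $[0,\rho^2/2]$ and $\chi$ constant on $[\rho^2,\infty)$. On $[0,1]$,
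\[
|\cG\chi(s)-(d-2\kappa\chi(s))|\le C_0\kappa I_{\{s>\rho^2/2\}}.
\]
Let $a_t=E\chi(s_t)-d/(2\kappa)$. The equality case of \eqref{eq:gen}, together with \eqref{eq:tail}, gives
\[
\Big|a_{t+1}-\Big(1-\frac{2m\alpha}n\Big)a_t\Big|\le\frac{2m\alpha}n\,C_0\eta,\qquad t\ge Cn.
\]
After enlarging $C$, we get $|a_t|\le C_0\eta$ for $t\ge Cn$. By Lemma \ref{lem:seek}(a) and \eqref{eq:tail}, also $|ED(t)^2-E\chi(s_t)|\le C_0\eta$. This proves \eqref{eq:main} for these initial states.

For an arbitrary initial state, apply this result at time $\tau$ by the strong Markov property. By (i), $P\{\tau>t/2\}\le\eta$ for $t\ge Cn$ if $C$ is large enough. That event adds at most $d\eta$ to the error, because $D(t)^2$ and $d/(2\kappa)$ both lie in $[0,d]$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We now check that the linear time in Definition \ref{def} and the scalar threshold in (A2) cannot be improved.

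\begin{thm}\label{thm:sharp}
Assume (A1), and fix $m$ and $\alpha$.
\begin{itemize}
\item[(i)] Under (A2), there is $c>0$ such that, for all large $n$, some initial state satisfies
\[
P\{D(t)\ge\rho\text{ for all }t\le cn\}\ge1/2.
\]
\item[(ii)] Let $d=1$, $\delta>\epsilon/2$ and $\eta=\min\{2\delta-\epsilon,\epsilon\}/6$. Then, uniformly in $t$ and $x(0)$,
\[
P\{D(t)\le\eta,\ D(t+1)\le\eta\}\to0\qquad(n\to\infty).
\]
In particular, no fixed number of truth seekers guides a large society with $\eta/2$-precision.
\end{itemize}
\end{thm}

\begin{proof}
Put the origin at $A$.

(i) Start all agents at one point $v$ with $|v|=2\rho$, so that $\cF$ is a crowd. While $|z-v|\le\rho$, Lemma \ref{lem:crowd} gives $z'=z+\bar\xi+O(1/n)$. For small $c$, Doob's inequality shows that $|z(t)-v|\le\rho$ for all $t\le cn$ with probability at least $1/2$. Finally, $D(t)\ge|z(t)|$.

(ii) Suppose that $D(t)\le\eta$. By (A1), the projection does not act in the next step. With probability $1-o(1)$, the rightmost follower then lies in $[\delta-2\eta,\delta+\eta]$, and at least $cn$ followers lie above $\delta+\eta-\epsilon$. The truth seekers therefore change the average of the rightmost follower by only $O(1/n)$.

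Its neighbours among the followers form an upper segment of $J=\{j\in\cF:x_j\ge\delta-2\eta-\epsilon\}$, so their mean is at least the mean over $J$. Given $j\in J$, the opinion $x_j$ is uniform on an interval whose midpoint is at least
\[
\tfrac12\big((\delta-2\eta-\epsilon)+(\delta-\eta)\big)\ge\tfrac32\eta.
\]
By Chebyshev's inequality, $D(t+1)\ge\frac32\eta-o(1)$ with probability $1-o(1)$. This proves the limit. It follows that one of $ED(t)^2$ and $ED(t+1)^2$ is at least $(\frac12-o(1))\eta^2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under (A1) and (A2), the precision of a large noisy HK society is set, to leading order, by the total effort $m\alpha$ of its truth seekers. The size of the society enters through the waiting time, which is linear. For scalar opinions, a fixed number of truth seekers can achieve any prescribed precision when $\delta<\epsilon/2$, and cannot when $\delta>\epsilon/2$. We have not treated the critical case $\delta=\epsilon/2$, found the critical noise for $d\ge2$, or obtained time bounds that are uniform when $m$ grows with $n$.

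\begin{thebibliography}{99}
\bibitem{HK02} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.}, 5(3), 2002.
\bibitem{BHT09} V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis, On Krause's multi-agent consensus model with state-dependent connectivity, \emph{IEEE Trans. Automat. Control}, 54(11): 2586--2597, 2009.
\bibitem{HK06} R. Hegselmann and U. Krause, Truth and cognitive division of labour: first steps towards a computer aided social epistemology, \emph{J. Artif. Soc. Soc. Simul.}, 9(3), 2006.
\bibitem{KR11} S. Kurz and J. Rambau, On the Hegselmann--Krause conjecture in opinion dynamics, \emph{J. Difference Equ. Appl.}, 17(6): 859--876, 2011.
\bibitem{Ch11} B. Chazelle, The total $s$-energy of a multiagent system, \emph{SIAM J. Control Optim.}, 49(4): 1680--1706, 2011.
\bibitem{SCH17} W. Su, G. Chen and Y. Hong, Noise leads to quasi-consensus of Hegselmann--Krause opinion dynamics, \emph{Automatica}, 85: 448--454, 2017.
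\bibitem{SJYC25} W. Su, M. Jiang, Y. Yu and G. Chen, Properties of quasi-synchronization time of high-dimensional Hegselmann--Krause dynamics, arXiv:2507.08900, 2025.
\bibitem{SY17} W. Su and Y. Yu, Free information flow benefits truth seeking, arXiv:1702.07637, 2017.
\bibitem{GPY17} J. Garnier, G. Papanicolaou and T.-W. Yang, Consensus convergence with stochastic effects, \emph{Vietnam J. Math.}, 45: 51--75, 2017.
\bibitem{CKFL05} I. D. Couzin, J. Krause, N. R. Franks and S. A. Levin, Effective leadership and decision-making in animal groups on the move, \emph{Nature}, 433: 513--516, 2005.
\bibitem{MPR07} M. Mobilia, A. Petersen and S. Redner, On the role of zealotry in the voter model, \emph{J. Stat. Mech.}, P08029, 2007.
\bibitem{BBCN13} A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, On the convergence of the Hegselmann--Krause system, in \emph{Proc. Innovations in Theoretical Computer Science}, 2013.
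\bibitem{RMF08} M. Roozbehani, A. Megretski and E. Frazzoli, Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms, in \emph{Proc. 47th IEEE Conf. Decision and Control}, 2008.
\bibitem{Ma16} A. Martinsson, An improved energy argument for the Hegselmann--Krause model, \emph{J. Difference Equ. Appl.}, 22(4), 2016.
\end{thebibliography}

\end{document}
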